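# The Sharp Erasure Range of the Modulo-Additive Privacy Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathsf X$ be uniform on $n\ge2$ letters and let $\mathsf Y$ be obtained from it through an input symmetric channel. Dikshtein and Shamai showed that a noisy erasure test channel solves the Privacy Funnel up to an implicitly defined rate $C^*$. We determine how much this result can guarantee. For every modulo-additive noise channel we prove that $C^*\ge\log\frac n{n-1}$. Equality holds for every Hamming channel with parameter in $(0,1)$, so the bound is sharp for each $n$. For nonconstant additive noise, $C^*$ is at most twice the min-entropy of the noise plus 4 nats, regardless of $n$. For arbitrary input symmetric channels we prove $C^*=\Omega(1/(n\log^2n))$, and we obtain the optimal order $1/n$ when the symmetries include a transitive abelian group.

## I. Introduction

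Let $\mathsf X$ be uniformly distributed on $n\ge 2$ letters, and let $\mathsf Y$ be the output of a fixed channel $T$ with input $\mathsf X$. The Privacy Funnel (PF) [2] is the function

$$
\mathrm{PF}_T(C)\triangleq\min\{I(\mathsf Y;\mathsf W):\ \mathsf Y\to\mathsf X\to\mathsf W,\ I(\mathsf X;\mathsf W)=C\}. \tag{1}
$$

It describes a user who must disclose $C$ nats about an observation $\mathsf X$ while leaking as little as possible about a sensitive variable $\mathsf Y$.

The function can be expressed through the envelope method of Witsenhausen and Wyner [3], but its computation for general sources is NP-hard [6]. Explicit solutions mostly concern binary inputs. For a binary memoryless symmetric channel, an erasure test channel is optimal at all rates [4]. The binary symmetric channel with a biased input was solved in [5]. For general alphabets, the slope at the origin was related in [7] to the smallest principal inertia component of the source.

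Dikshtein and Shamai [1, Theorem 4] extended the erasure solution to nonbinary input symmetric channels. Suppose that a certain Lagrangian is maximized both by the uniform vector and by a second vector $\mathbf p^*$. They showed that (1) is then linear up to $C^*=\log n-h_n(\mathbf p^*)$, where $h_n$ denotes entropy, and that a noisy erasure channel attains it. The existence of $\mathbf p^*$ is assumed in their proof, and $C^*$ is evaluated numerically for one ternary channel. To our knowledge no general lower bound on $C^*$, not even positivity, was available for $n\ge3$. The closest related result concerns the dual problem: the Information Bottleneck function of a nonbinary Hamming channel begins with a linear segment [8].

Here we find the exact worst case over modulo-additive noise:

$$
\min_{T\text{ modulo-additive}}C^*=\log\frac n{n-1}.
$$

This is the information gained by ruling out a single letter. We also give an alphabet-free upper bound on $C^*$ for nonconstant additive noise. Finally, we show that the assumption made in [1] holds for every input symmetric channel, and we determine the worst case over that class up to a factor $O(\log^2n)$.

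## II. Notations and Basic Properties

Logarithms are natural, and $\mathsf X$ is uniform throughout. We write $\Delta_n$ for the probability simplex, $\mathbf u$ for the uniform vector, and $\mathbf v_x$ for the uniform vector on the letters other than $x$. The binary entropy function is $h_2$, and $T_{yx}=\mathsf P(\mathsf Y=y\mid\mathsf X=x)$. Put

$$
D(\mathbf p)\triangleq D(\mathbf p\|\mathbf u),\qquad D_T(\mathbf p)\triangleq D(T\mathbf p\|T\mathbf u),
$$

$$
c_n\triangleq\log\frac n{n-1},\qquad \Phi(s)\triangleq s\log s-s+1 .
$$

Every $\mathbf p$ with a zero entry satisfies $D(\mathbf p)\ge c_n=D(\mathbf v_x)$.

A symmetry of $T$ is a pair of permutation matrices $(G,\Pi)$ with $TG=\Pi T$. The channel is *input symmetric* if the group $\mathscr G_i$ of all such $G$ is transitive. An output of a test channel is an *erasure* if its posterior is $\mathbf u$.

**Definition 1.** For an input symmetric $T$, let

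$$
\lambda\triangleq\inf_{\mathbf p\ne\mathbf u}\frac{D_T(\mathbf p)}{D(\mathbf p)},\qquad
\mathcal M\triangleq\{\mathbf p\in\Delta_n:D_T(\mathbf p)=\lambda D(\mathbf p)\}. \tag{2}
$$

The *erasure range* of $T$ is $C^*\triangleq\max_{\mathbf p\in\mathcal M}D(\mathbf p)$.

The set $\mathcal M$ is compact and contains $\mathbf u$. By symmetry, $D_T(\mathbf p)$ is the entropy of $T\mathbf u$ minus that of $T\mathbf p$. Hence $C^*$ is the largest threshold that [1, Theorem 4] can provide. The following proposition restates that theorem together with its converse.

**Proposition 1.** *Let $T$ be input symmetric and $0<C\le\log n$.*

1. *$\mathrm{PF}_T(C)\ge\lambda C$, with equality if and only if $C\le C^*$. In that case, a feasible test channel is optimal if and only if all its posteriors lie in $\mathcal M$.*
2. *Some optimal test channel erases with positive probability if and only if $C<C^*$.*

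Appendix A contains the proof. To bound $C^*$ from below, we must therefore show that the infimum in (2) is attained, and that it is attained far enough from $\mathbf u$.

## III. The Modulo-Additive Privacy Funnel

In this section $\mathsf Y=\mathsf X\oplus\mathsf Z$, where $\mathsf Z$ is independent of $\mathsf X$ and has law $\mathbf z$. The operation $\oplus$ may be addition modulo $n$ or the operation of any abelian group of order $n$. Our main result is the following.

**Theorem 1.** *For every $n\ge2$ and every noise law $\mathbf z$,*

$$
C^*\ge\log\frac n{n-1}.
$$

*If $T$ is invertible and $\mathsf Z$ is not constant, then every $\mathbf p\in\mathcal M\setminus\{\mathbf u\}$ satisfies $D(\mathbf p)\ge\log\frac n{n-1}$.*

Proposition 1 and the construction in its proof translate this into a statement about test channels.

**Corollary 1.** *For every additive noise and $0\le C\le c_n$, we have $\mathrm{PF}_T(C)=\lambda C$, and a modulo-additive test channel followed by erasures is optimal. If $T$ is invertible and $\mathsf Z$ is not constant, then every optimal test channel erases with probability at least $1-C/c_n$.*

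The proof of Theorem 1 uses two upper bounds on $\lambda$. Let $\sigma$ be the minimum of $|\mathsf E\chi(\mathsf Z)|$ over the nontrivial characters $\chi$. This is the smallest singular value of $T$. Further, let

$$
t\triangleq\max_yz_y,\qquad \gamma(s)\triangleq-(1-s)\log(1-s),\qquad \Gamma\triangleq\sum_y\gamma(z_y).
$$

The quantity $\Gamma$ is known as the extropy of $\mathbf z$ [11].

**Lemma 1.** *If $0<\sigma<1$, then the infimum in (2) is positive and attained, and*

$$
\frac{1-\lambda}{\lambda}\ge\kappa\,\frac{1-\sigma^2}{\sigma^2},\qquad \kappa\triangleq4(1-\log2)=1.2274\ldots \tag{3}
$$

*For every $\mathbf z$,*

$$
\lambda c_n\le c_n-\frac{\Gamma}{n-1},\qquad \Gamma\ge\max\Big\{h_2(t),\frac{\gamma(t)}t\Big\}. \tag{4}
$$

Lemma 1 is proved in Appendix B and Theorem 1 in Appendix C. In outline, suppose that a nonuniform minimizer has $D(\mathbf p)<c_n$. The gap $\kappa>1$ in (3) forces $T\mathbf p$ to have a small entry. By (4), this can happen only when the noise has a dominant atom. At the input matched to the small entry by that atom, the first- and second-order optimality conditions are then incompatible.

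The preliminary step, obtaining a nonconstant extremizer from a strict gap to the spectral constant, follows Rothaus's approach to logarithmic Sobolev inequalities [9].

### A. Hamming Channels

The Hamming channel with parameter $\alpha$ acts by $T_\alpha\mathbf p=\alpha\mathbf p+(1-\alpha)\mathbf u$. It shows that Theorem 1 cannot be improved for any $n$.

**Theorem 2.** *For $T=T_\alpha$ with $0<\alpha<1$, the set $\mathcal M$ consists of $\mathbf u$ and the $n$ vectors $\mathbf v_x$. Hence $C^*=c_n$, and*

$$
\lambda=\frac1{c_n}\left[\frac{1-\alpha}n\log(1-\alpha)+\frac{n-1+\alpha}n\log\Big(1+\frac\alpha{n-1}\Big)\right].
$$

The proof is in Appendix D. Up to rate $c_n$, an optimal test channel either erases or names a letter different from $\mathsf X$. Beyond that rate, no test channel with an erasure is optimal. The limit $\alpha\to0$ compares entropy with the index of coincidence, and there the extremal role of $\mathbf v_x$ is due to Harremoës and Topsøe [10].

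### B. An Upper Bound

For binary additive noise the erasure range is the whole interval $[0,\log 2]$. For large alphabets it is limited by the min-entropy $\log(1/t)$ of the noise.

**Theorem 3.** *If $\mathsf Z$ is not constant, then $C^*\le2\log(1/t)+4$.*

The proof is in Appendix E.

### C. Examples

*1) Ternary circulant matrices.* Theorem 1 gives $C^*\ge\log_2(3/2)\approx0.585$ bits for all of them. The value reported in [1] for noise probabilities $(0.85,0.1,0.05)$ is $0.59$ bits, so that example is already close to the worst case.

*2) Subgroup noise.* Let $\mathsf Z$ be uniform on a subgroup of order $k\ge2$. Then $\lambda=0$, and $\mathcal M$ consists of the vectors that give equal mass to all cosets. Thus $C^*=\log k=\log(1/t)$, and the linear dependence on min-entropy in Theorem 3 is necessary.

## IV. The Input Symmetric Privacy Funnel

We now allow any finite output alphabet and any transitive symmetry group. This includes all channels covered by [1, Theorem 4].

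**Theorem 4.** *There is an absolute constant $c>0$ such that every input symmetric channel with $n\ge2$ inputs satisfies*

$$
C^*\ge\frac c{n\log^2n}.
$$

*If $\mathscr G_i$ contains a transitive abelian subgroup, then $C^*\ge c/n$.*

The proof is in Appendix F. In particular, the nonuniform maximizer $\mathbf p^*$ assumed in [1] always exists. By Theorem 2, the second bound has the optimal order, and the first is within a factor $O(\log^2n)$ of optimal.

## V. Outlook

For additive noise, the erasure solution is guaranteed up to $\log\frac n{n-1}$ and no further. We do not know whether the same constant holds for all input symmetric channels. The proof of Theorem 1 does not carry over directly, because an erasure channel has no gap of the form (3). It also remains open whether the factor 2 in Theorem 3 can be reduced to 1.

## References

[1] M. Dikshtein and S. Shamai (Shitz), "A class of nonbinary symmetric information bottleneck problems," arXiv:2110.00985, 2021.

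[2] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," in *Proc. IEEE ITW*, 2014.

[3] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[4] I. Sutskover, S. Shamai (Shitz), and J. Ziv, "Extremes of information combining," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[5] H. Hsu, S. Asoodeh, S. Salamatian, and F. P. Calmon, "Generalizing bottleneck problems," arXiv:1802.05861, 2018.

[6] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[7] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE ISIT*, 2015.

[8] E. Benger, S. Asoodeh, and J. Chen, "The cardinality bound on the information bottleneck representations is tight," arXiv:2305.07000, 2023.

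[9] O. S. Rothaus, "Logarithmic Sobolev inequalities and the spectrum of Sturm–Liouville operators," *J. Funct. Anal.*, vol. 39, 1980.

[10] P. Harremoës and F. Topsøe, "Inequalities between entropy and index of coincidence derived from information diagrams," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, 2001.

[11] F. Lad, G. Sanfilippo, and G. Agrò, "Extropy: Complementary dual of entropy," *Statist. Sci.*, vol. 30, no. 1, 2015.

## Appendix

### A. Proof of Proposition 1

A test channel is a family of posteriors $\mathbf p_w$ with mean $\mathbf u$. We have

$$
I(\mathsf Y;\mathsf W)=\mathsf E D_T(\mathbf p_{\mathsf W})\ge\lambda\,\mathsf E D(\mathbf p_{\mathsf W})=\lambda C .
$$

Equality holds exactly when all posteriors lie in $\mathcal M$, and this forces $C\le C^*$.

Conversely, take $\mathbf p\ne\mathbf u$ and $C\le D(\mathbf p)$. As in [1], erase with probability $1-C/D(\mathbf p)$. Otherwise use the posterior $G\mathbf p$, with $G$ uniform on a transitive subgroup of $\mathscr G_i$. For additive noise we take the group of translations. This gives

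$$
\mathrm{PF}_T(C)\le C\,D_T(\mathbf p)/D(\mathbf p).
$$

Part 1 follows, as does the existence of an optimal channel with erasures for $C<C^*$. The inequality also shows that $\mathrm{PF}_T$ has slope $\lambda$ at the origin.

Now suppose that an optimal channel erases with probability $\epsilon>0$. Deleting the erasures and rescaling the other weights leaves a test channel of rate $C'=C/(1-\epsilon)$. Hence $\mathrm{PF}_T(C')/C'\le\mathrm{PF}_T(C)/C$. The function $\mathrm{PF}_T$ is convex by time sharing and vanishes at $0$, so it is linear on $[0,C']$. Its slope is $\lambda$, and therefore $C<C'\le C^*$. ∎

### B. Proof of Lemma 1

For $0\le v\le1$, define

$$
J(v)\triangleq\frac1{2\pi}\int_0^{2\pi}\Phi(1+\sqrt v\cos\varphi)\,d\varphi=\sum_{k\ge1}j_kv^k,\qquad j_k=\frac{\binom{2k}k4^{-k}}{2k(2k-1)}.
$$

The Fourier series $\log(1+\cos\varphi)=-\log2+2\cos\varphi-\cdots$ gives $J(1)=1-\log2=\kappa j_1$.

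Let $\chi$ attain $\sigma$, and take $n\mathbf p=1+\operatorname{Re}(e^{i\varphi}\chi)$. Then $nT\mathbf p=1+\sigma\operatorname{Re}(e^{i(\varphi+\varphi_0)}\chi)$ for a fixed $\varphi_0$. Averaging $D_T(\mathbf p)\ge\lambda D(\mathbf p)$ over $\varphi$ gives

$$
\lambda\le J(\sigma^2)/J(1)<\sigma^2. \tag{5}
$$

By Taylor expansion, the lower limit of $D_T(\mathbf p)/D(\mathbf p)$ as $\mathbf p\to\mathbf u$ is $\sigma^2$. The infimum in (2) is therefore attained at some $\mathbf p\ne\mathbf u$. It is positive because $T$ is invertible.

For $k\ge2$ we have $j_{k+1}/j_k=2k(2k-1)/(2k+2)^2\ge1/3$. Since $\kappa<4/3$ and $J(1)=\kappa j_1$, it follows that $\sum_{l\ge k}j_l\ge\kappa j_k$ for all $k\ge1$. Thus, for $0<v<1$,

$$
\frac{J(1)-J(v)}{1-v}=\sum_{k\ge1}v^{k-1}\sum_{l\ge k}j_l\ge\kappa\frac{J(v)}v .
$$

Together with (5), this proves (3).

The entries of $T\mathbf v_0$ are $(1-z_y)/(n-1)$. Hence $D_T(\mathbf v_0)=c_n-\Gamma/(n-1)$, which gives the first part of (4). The function $\gamma$ is concave with $\gamma(0)=0$, so it is subadditive and $\gamma(s)/s$ is nonincreasing. The first property gives $\Gamma\ge\gamma(t)+\gamma(1-t)=h_2(t)$. The second gives $\Gamma\ge\gamma(t)/t$. ∎

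### C. Proof of Theorem 1

If $\sigma=0$, move from $\mathbf u$ along a real kernel vector of $T$ until an entry vanishes. The resulting vector has $D_T=0$ and $D\ge c_n$, so $\lambda=0$ and $C^*\ge c_n$.

By Parseval's identity, $\sigma=1$ holds exactly when $\mathsf Z$ is constant. In that case $C^*=\log n$.

Assume from now on that $0<\sigma<1$. For $n=2$, the channel is a Hamming channel up to an exchange of outputs, and Theorem 2, which is proved independently, applies. Let $n\ge3$. By Lemma 1, $\mathcal M\setminus\{\mathbf u\}$ is nonempty. It therefore suffices to derive a contradiction from

$$
\mathbf p\in\mathcal M,\qquad0<D(\mathbf p)<c_n .
$$

Such a vector has full support. Put $\mathbf a=n\mathbf p$ and $\mathbf b=T\mathbf a$. Both vectors are positive and have mean 1. Define

$$
\Phi_0(s)=s-1-\log s,\qquad\Phi_1=\Phi,\qquad\Phi_2(s)=\tfrac12(s-1)^2,
$$

and let $S_j(\mathbf a)=\sum_x\Phi_j(a_x)$. Note that $\Phi_j''(s)=s^{j-2}$.

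**Step 1: Optimality conditions.** For $\mathbf a'=\mu n\mathbf p'$ with $\mu>0$ and $\mathbf p'\in\Delta_n$,

$$
S_1(T\mathbf a')-\lambda S_1(\mathbf a')=\mu n\,[D_T(\mathbf p')-\lambda D(\mathbf p')]+(1-\lambda)n\Phi(\mu)\ge0 .
$$

So $\mathbf a$ minimizes the left side over the whole positive orthant. Differentiating once and twice in the coordinate $x$ gives

$$
\sum_yT_{yx}\log b_y=\lambda\log a_x,\qquad\sum_y\frac{T_{yx}^2}{b_y}\ge\frac\lambda{a_x}. \tag{6}
$$

Since $T$ is doubly stochastic, summing the first relation over $x$ gives $S_0(\mathbf b)=\lambda S_0(\mathbf a)$. We also have $S_1(\mathbf b)=\lambda S_1(\mathbf a)>0$ and $S_2(\mathbf b)\ge\sigma^2S_2(\mathbf a)$.

**Step 2: Some entry of $\mathbf b$ is below $0.3$.** Let $E_j=S_j(\mathbf a)-S_j(\mathbf b)$, which is nonnegative by Jensen's inequality. For every $r>0$, the function $r\Phi_0+r^{-1}\Phi_2-2\Phi_1$ has second derivative $(\sqrt r/s-1/\sqrt r)^2\ge0$. Jensen's inequality gives $rE_0+r^{-1}E_2\ge2E_1$, and optimizing over $r$ yields $E_0E_2\ge E_1^2$.

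With $\ell=(1-\lambda)/\lambda$, Step 1 and (3) give

$$
E_0=\ell S_0(\mathbf b),\qquad E_1=\ell S_1(\mathbf b),\qquad E_2\le(\sigma^{-2}-1)S_2(\mathbf b)\le\frac\ell\kappa S_2(\mathbf b).
$$

Therefore $S_0(\mathbf b)S_2(\mathbf b)\ge\kappa S_1(\mathbf b)^2$. Since $2\sqrt\kappa>2.215$, the arithmetic-geometric mean inequality yields

$$
\sum_y\Theta(b_y)<0,\qquad\Theta\triangleq2.215\,\Phi_1-\Phi_0-\Phi_2 . \tag{7}
$$

We have $\Theta(1)=\Theta'(1)=0$ and $s\Theta''(s)=2.215-s-1/s$. Moving away from 1 in either direction, $\Theta$ is first convex and then concave. Hence $\{\Theta\ge0\}$ is an interval. Direct evaluation gives $\Theta(0.3)>0.001$ and $\Theta(e)>0.02$, so this interval contains $[0.3,e]$.

Next we show that no entry of $\mathbf b$ exceeds $e$. The variational formula for divergence, applied to the indicator of $y$, gives

$$
\frac{b_y}n\le D(T\mathbf p)+\log\frac{n-1+e}n<\log\frac{n-1+e}{n-1}\le\frac e{\sqrt{(n-1)(n-1+e)}}\le\frac en .
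$$

Here we used $D(T\mathbf p)<c_n$, then $\log(1+s)\le s/\sqrt{1+s}$ for $s\ge0$, and finally $n\ge3$. By (7), there is thus a letter $y_0$ with $b_{y_0}<0.3$.

**Step 3: The noise has a dominant atom.** We have $S_1(\mathbf b)<\lambda nc_n$ and $nc_n\le1+\frac1{2(n-1)}$. By (4),

$$
S_1(\mathbf b)<1-\Gamma+\frac{1/2-\Gamma}{n-1}\le1-\Gamma+\tfrac12\max\{\tfrac12-\Gamma,0\}. \tag{8}
$$

In addition, $S_1(\mathbf b)<nc_n\le3c_3<1.217$.

If $t\le1/2$, then $\Gamma\ge2\gamma(1/2)=\log2$. If $1/2\le t\le0.6$, then $\Gamma\ge h_2(0.6)>0.673$. In both cases (8) gives $S_1(\mathbf b)<0.327$, whereas $\Phi(b_{y_0})>\Phi(0.3)>0.338$. Thus $0.6<t<1$.

Using $\Gamma\ge h_2(t)$, together with $h_2(0.82)>0.471$ and $h_2(0.95)>0.198$, we obtain the following table.

| Range of $t$ | $S_1(\mathbf b)$ is below | $M$ | $\Phi(0.3)+\Phi(M)$ is above |
|---|---|---|---|
| $(0.6,\,0.82]$ | $0.544$ | $1.8$ | $0.596$ |
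| $(0.82,\,0.95]$ | $0.953$ | $2.3$ | $0.954$ |
| $(0.95,\,1)$ | $1.217$ | $2.6$ | $1.223$ |

In each row, it follows that all entries of $\mathbf b$ are smaller than $M$.

**Step 4: The conditions (6) fail at one input.** Choose $x$ with $T_{y_0x}=t$. Then $a_x\le b_{y_0}/t<0.3/t<1$, so $L\triangleq\log(1/a_x)>0$. Multiply the second relation in (6) by $a_xL$ and add the first. This eliminates $\lambda$:

$$
0\le\sum_yT_{yx}Q_y(b_y),\qquad Q_y(s)\triangleq\frac{T_{yx}a_xL}s+\log s . \tag{9}
$$

Consider $y$ with $T_{yx}>0$. The function $Q_y$ first decreases and then increases, so its maximum on an interval is at an endpoint. Moreover,

$$
b_y\ge T_{yx}a_x,\qquad Q_y(T_{yx}a_x)=\log T_{yx}\le0,\qquad a_xL\le1/e .
$$

For $y\ne y_0$ we have $T_{yx}\le1-t$ and $b_y<M$. Hence

$$
Q_y(b_y)\le\log M+\frac{1-t}{eM}.
$$

For $y=y_0$, using $\log s\le s/e$,

$$
Q_{y_0}(b_{y_0})\le\max\Big\{\log t,\ \frac{ta_xL}{0.3}+\log0.3\Big\}\le\frac t{0.3e}+\log0.3 . \tag{10}
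$$

In the first row of the table, the sum in (9) is therefore at most

$$
t\Big(\frac t{0.3e}+\log0.3\Big)+(1-t)\Big(\log1.8+\frac{1-t}{1.8e}\Big).
$$

This convex quadratic is below $-0.01$ at $t=0.6$ and below $-0.05$ at $t=0.82$. It is thus negative on the whole range.

In the other two rows, $a_x<0.3/t<1/e$. Then $a_xL\le(0.3/t)\log(t/0.3)$, and the maximum in (10) equals $\log t$. The sum in (9), divided by $1-t$, is at most

$$
\log M+\frac{1-t}{eM}-\frac{t\log(1/t)}{1-t}.
$$

This expression decreases in $t$. At $(t,M)=(0.82,2.3)$ it is below $0.862-0.904<0$. At $(t,M)=(0.95,2.6)$ it is below $0.963-0.974<0$.

All three cases contradict (9). ∎

### D. Proof of Theorem 2

Let $\mathbf p=(1+f)/n\ne\mathbf u$. Put $d(r)=D(T_r\mathbf p)$ and $m=d''$, so that $d(0)=d'(0)=0$. Fix $0<r<1$, draw a letter $x$ from $T_r\mathbf p=(1+rf)/n$, and set $\zeta=f_x/(1+rf_x)$. Differentiation gives

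$$
\mathsf E\zeta=0,\qquad\mathsf E\zeta^2=m(r)>0,\qquad\mathsf E\zeta^3=-m'(r).
$$

Let $\beta=-\min_xf_x\in(0,1]$. The least value of $\zeta$ is $-k$, where $k=\beta/(1-r\beta)$. Expanding $\mathsf E[(\zeta+k)(\zeta-m/k)^2]\ge0$ gives $m'/m\le k-m/k$.

The value $-k$ is taken at a letter of probability $w=(1-r\beta)/n$. The Cauchy–Schwarz inequality on the remaining letters gives $m\ge k^2w/(1-w)$, with equality if and only if $f$ is constant on those letters. Therefore

$$
\frac{m'}m\le k-\frac mk\le\frac\beta{1-r\beta}-\frac\beta{n-1+r\beta}\le\frac1{1-r}-\frac1{n-1+r}. \tag{11}
$$

The last step holds because the derivative in $\beta$ is $(1-r\beta)^{-2}-(n-1)(n-1+r\beta)^{-2}>0$.

If $\mathbf p$ is one of the vectors $\mathbf v_x$, then $\zeta$ takes two values and (11) is a chain of equalities. Denote the corresponding functions by $d_0$ and $m_0$.

For any other $\mathbf p\ne\mathbf u$, one of the last two inequalities in (11) is strict. Thus $m/m_0$ is strictly decreasing on $(0,1)$. The ratio $d'(r)/d_0'(r)$ is the $m_0$-weighted average of $m/m_0$ over $(0,r)$, so it is strictly decreasing too. The same argument then applies to $d/d_0$. By continuity at $r=1$,

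$$
\frac{D_T(\mathbf p)}{D(\mathbf p)}=\frac{d(\alpha)}{d(1)}>\frac{d_0(\alpha)}{d_0(1)} .
$$

The minimizers in (2) are therefore exactly the $\mathbf v_x$, and $\lambda=d_0(\alpha)/c_n$. ∎

### E. Proof of Theorem 3

The vector $T\mathbf p$ is a mixture in which a translate of $\mathbf p$ has weight $t$. Hence

$$
h_n(T\mathbf p)\le t\,h_n(\mathbf p)+(1-t)\log n+h_2(t).
$$

For $\mathbf p\in\mathcal M$, this reads $(t-\lambda)D(\mathbf p)\le h_2(t)$.

Put $\Lambda=-\log(1-t)$. Since $(n-1)c_n\le1$, (4) gives $\lambda\le1-\gamma(t)/t$. Equivalently, $t-\lambda\ge(1-t)(\Lambda-t)/t$. A comparison of power series shows that $\Lambda-t\ge t\Lambda/2\ge t^2/2$. Consequently,

$$
C^*\le\frac{t^2\log(1/t)}{(1-t)(\Lambda-t)}+\frac{t\Lambda}{\Lambda-t}\le\frac{2\log(1/t)}{1-t}+2\le2\log\frac1t+4,
$$

where the last step uses $t\log(1/t)\le1-t$. ∎

### F. Proof of Theorem 4

**Step 1: Decomposition into orbits.** Fix a transitive subgroup of $\mathscr G_i$, abelian if possible. Let $\mathscr H$ be the group of symmetries $(G,\Pi)$ with $G$ in that subgroup. Discard outputs of probability zero, and split the rest into $\mathscr H$-orbits $\omega$, with probabilities $w_\omega$. By transitivity, the orbit of $\mathsf Y$ is independent of $\mathsf X$. Also, $\mathsf Y$ is uniform within each orbit.

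Write $Kf(y)=\mathsf E[f(\mathsf X)\mid\mathsf Y=y]$. For a convex function $\psi$ with $\psi(0)=\psi'(0)=0$, set

$$
A^\psi_\omega(f)=\mathsf E[\psi(Kf(\mathsf Y))\mid\mathsf Y\in\omega],\qquad B^\psi_\omega(f)=\mathsf E\psi(f(\mathsf X))-A^\psi_\omega(f).
$$

We omit the superscript when $\psi(s)=s^2/2$. Suppose that $k_1\le\psi''\le k_2$ on an interval containing $0$ and the range of $f$. Then Jensen's inequality gives

$$
k_1A_\omega\le A^\psi_\omega\le k_2A_\omega,\qquad k_1B_\omega\le B^\psi_\omega\le k_2B_\omega . \tag{12}
$$

For $f\ne0$ with mean zero, define

$$
\rho_\omega=\frac{A_\omega(f)}{A_\omega(f)+B_\omega(f)},\qquad\bar\rho=\sum_\omega w_\omega\rho_\omega,\qquad\delta=\sum_\omega w_\omega\rho_\omega(1-\rho_\omega).
$$

As $r\to0$, the ratio $D_T/D$ at $(1+rf)/n$ tends to $\bar\rho$. Hence $\bar\rho\ge\lambda$. By symmetry, for every $x$ and every $y\in\omega$,

$$
\frac1{|\mathscr H|}\sum_{\mathscr H}(Gf)(x)^2=\mathsf Ef^2,\qquad\frac1{|\mathscr H|}\sum_{\mathscr H}(KGf)(y)^2=\rho_\omega\mathsf Ef^2 . \tag{13}
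$$

**Step 2: A random competitor.** We claim that

$$
\bar\rho-\lambda\ge\eta\delta, \tag{14}
$$

with $\eta=1/(1920\log n)$ in general and $\eta=1/86$ in the abelian case.

Define $\theta$ by $\theta(0)=\theta'(0)=0$ and $\theta''(s)=1/(1-\min\{s^2,1/4\})$. Then $1\le\theta''\le4/3$, and $\theta(s)/s^2$ is nondecreasing in $|s|$. For $|s|\le1/2$,

$$
\theta(s)=\frac{\Phi(1+s)+\Phi(1-s)}2=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)} .
$$

For a function $g$ with mean zero, put

$$
U_\omega(g)=\rho_\omega\mathsf E\theta(g(\mathsf X))-A^\theta_\omega(g)=\rho_\omega B^\theta_\omega(g)-(1-\rho_\omega)A^\theta_\omega(g),
$$

where $\rho_\omega$ still refers to $f$. If $\|g\|_\infty\le1/2$, we may apply $D_T\ge\lambda D$ to both vectors $(1\pm g)/n$ and average. This gives

$$
\sum_\omega w_\omega U_\omega(g)\le(\bar\rho-\lambda)\,\mathsf E\theta(g(\mathsf X))\le\tfrac23(\bar\rho-\lambda)\,\mathsf Eg(\mathsf X)^2 . \tag{15}
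$$

*General case.* Let $\tau=1/(240\log n)$ and

$$
g=\Big(\frac\tau{|\mathscr H|\,\mathsf Ef^2}\Big)^{1/2}\sum_{(G,\Pi)\in\mathscr H}\xi_{G,\Pi}\,Gf,
$$

with independent standard Gaussian coefficients $\xi_{G,\Pi}$. By (13), $g(x)$ is centered Gaussian with variance $\tau$, and $Kg(y)$ is centered Gaussian with variance $\rho_\omega\tau$ for $y\in\omega$.

For $0\le\rho\le1$, the difference $\rho\theta(s)-\theta(\sqrt\rho\,s)$ is nonnegative. For $|s|\le1/2$ it is at least $\rho(1-\rho)s^4/12$. A standard Gaussian $\xi$ satisfies $\mathsf E[\xi^4;|\xi|\le6]\ge2$, and $1/(2\sqrt\tau)>6$. Hence

$$
\mathsf E_gU_\omega(g)\ge\rho_\omega(1-\rho_\omega)\tau^2/6 .
$$

The event $\mathcal B=\{\|g\|_\infty>1/2\}$ has probability at most $2ne^{-1/(8\tau)}=2n^{-29}$. By (12), $U_\omega(g)\le\frac43\rho_\omega B_\omega(g)$. The variable $B_\omega(g)$ is a positive semidefinite quadratic form in the Gaussian coefficients, with mean $(1-\rho_\omega)\tau/2$. Its second moment is therefore at most three times its squared mean. By Cauchy–Schwarz, for all $n\ge2$,

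$$
\mathsf E_g[U_\omega(g);\mathcal B]\le\rho_\omega(1-\rho_\omega)\tau\cdot\tfrac23\sqrt{6n}\,n^{-15}\le\rho_\omega(1-\rho_\omega)\tau^2/12 .
$$

Integrating (15) over the complement of $\mathcal B$ gives $\delta\tau^2/12\le\frac23(\bar\rho-\lambda)\tau$. This is (14) with $\eta=\tau/8$.

*Abelian case.* A transitive abelian permutation group acts regularly, so we identify it with the alphabet. Draw characters $\chi_1,\chi_2$ independently, with probabilities proportional to $|\hat f(\chi)|^2$. Draw independent uniform phases $\varphi_1,\varphi_2$, and put

$$
g=\tfrac14\operatorname{Re}(e^{i\varphi_1}\chi_1+e^{i\varphi_2}\chi_2).
$$

Then $g$ has mean zero, $\|g\|_\infty\le1/2$, and $\mathsf E_gg(x)^2=1/16$.

Each $g(x)$ is distributed as $\frac14(\cos\varphi_1+\cos\varphi_2)$. For $y\in\omega$, the variable $Kg(y)$ is distributed as $\frac14(r_1\cos\varphi_1+r_2\cos\varphi_2)$, where the $r_i=|K\chi_i(y)|\le1$ are independent. By (13) and the orthogonality of characters, $\mathsf Er_i^2=\rho_\omega$.

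Expand $\theta$ in its power series. Only even powers of the two cosines survive the expectation. In passing from $g(x)$ to $Kg(y)$, each such term is multiplied by at most $\rho_\omega$, and the term $\cos^2\varphi_1\cos^2\varphi_2$ is multiplied by $\rho_\omega^2$. Thus

$$
\mathsf E_gU_\omega(g)\ge\frac1{12}\cdot\frac6{4^4}\cdot\frac14\,\rho_\omega(1-\rho_\omega)=\frac{\rho_\omega(1-\rho_\omega)}{2048}.
$$

Now (15) gives $\delta/2048\le(\bar\rho-\lambda)/24$, which implies (14).

**Step 3: Conclusion.** Let $\lambda_2$ be the minimum of $\bar\rho$ over all nonzero $f$ with mean zero. It equals the lower limit of $D_T/D$ at $\mathbf u$. Take $\psi(s)=\Phi(1+s)$, so that for $\mathbf p=(1+f)/n$,

$$
\frac{D_T(\mathbf p)}{D(\mathbf p)}=\sum_\omega w_\omega\frac{A^\psi_\omega(f)}{A^\psi_\omega(f)+B^\psi_\omega(f)} . \tag{16}
$$

Suppose first that $\lambda=\lambda_2$, and choose $f$ with $\bar\rho=\lambda$. By (14), every $\rho_\omega$ is $0$ or $1$. By (12) and (16), every positive vector $(1+rf)/n$ then lies in $\mathcal M$. Since $\mathcal M$ is closed, it contains a boundary point of the simplex. Hence $C^*\ge c_n\ge1/n$.

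Suppose next that $\lambda<\lambda_2$. Then the infimum in (2) is attained at some $\mathbf p=(1+f)/n\ne\mathbf u$. Put $\epsilon=\|f\|_\infty$. If $\epsilon<1$, then (12) and (16) give

$$
\lambda\ge\sum_\omega w_\omega\frac{(1-\epsilon)\rho_\omega}{(1-\epsilon)\rho_\omega+(1+\epsilon)(1-\rho_\omega)}\ge\bar\rho-\frac{2\epsilon}{1-\epsilon}\,\delta .
$$

Since $\bar\rho>\lambda$, this forces $\delta>0$. By (14), $2\epsilon/(1-\epsilon)\ge\eta$, so $\epsilon\ge\eta/3$. The last bound is trivial when $\epsilon\ge1$. Finally, $\Phi(1+s)\ge s^2/3$ for $|s|\le1$, and $\Phi$ increases away from 1. Therefore

$$
C^*\ge D(\mathbf p)\ge\frac{\eta^2}{27n}.
$$

The two values of $\eta$ give the two assertions. ∎
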